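# When Rounding is Unnecessary: Deciding Exactness for Programs with Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical program is *exact* if none of its roundings ever changes a value, in which case they can all be dropped. Format inference gives a sufficient condition for exactness of straight-line code. We ask when exactness of programs with loops can be *decided*.

We answer this for the abstract number formats of Saiki, Zorn, Richey, and Tatlock, without special values and with precisions written in unary. Our programs use the six IEEE 754 arithmetic operations, sign tests, and arbitrary control flow. For floating point with unbounded exponents, exactness is PSPACE-complete, although reachability in that arithmetic is undecidable. If the exponents are bounded on one side, so that only underflow or only overflow can occur, exactness is EXPSPACE-complete without division and square root, and undecidable with division. It is also undecidable for unbounded fixed point, and for programs that mix two of these three kinds of floating point. Finite formats may be added in every case.

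## 1 Introduction

Numerical specifications often call for exact intermediate results, but programming environments supply rounded operations. To implement one with the other, we must know that certain roundings do nothing. Saiki et al. [1] establish such facts by *format inference*: they bound each expression by an abstract number format and check that the format of the operation contains this bound. Their analysis is sound but incomplete, and it handles loops only by unrolling. For general loops they point to widening, which would lose still more information.

This leaves a basic question: *can we decide whether a program with loops ever rounds?* If all formats are finite, we can enumerate states. But proofs about floating point usually ignore overflow, underflow, or both, and the abstract format of [1] includes these idealizations. With unbounded exponents, reachability is undecidable even for a single rounded linear loop [3].

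We show that the *first* rounding can nonetheless be detected. When exponents are unbounded, an exact program can be run with its exponents reduced modulo a small odd number, and it remains only to verify some affine equalities. A bound on the exponents replaces equalities by inequalities and makes the problem harder.

This paper contributes the following.

- For floating point with unbounded exponents, we decide exactness in polynomial space, which is optimal. The procedure extends to programs with designated roundings, under an alignment condition on their additions (Section 4).
- For programs without division or square root whose exponents are bounded on one side, we prove that exactness is EXPSPACE-complete (Section 5). This is our main technical result.
- We determine which combinations of formats have a decidable exactness problem, with and without division. We also show that it is undecidable whether a program is exact at *some* precision (Section 6).

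Section 2 gives two examples, and Section 3 states the full classification. Sections 7 and 8 discuss limitations and related work. Appendix A contains the proofs.

## 2 Overview

Consider two loops, where `*` is a nondeterministic choice.

```
x = 1; y = 3                 x = 2^100; y = 2
while *:                     while *:
    s = x + y                    x = x * y
    x = x * s                    x = x * 2^-20
    y = y * s                    y = y * 4
```

The left loop is exact with two bits of precision and unbounded exponents. At the start of each iteration, $x$ is a power of two and $y=3x$, so $s=4x$. No analysis that keeps one set of values per variable can see this, because $x$ can be huge and $y$ can be 3. However, the significands take finitely many values, and the addition needs only one fact about the exponents: they are equal. Section 4 shows that facts of this form, together with parity for square roots, always suffice.

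The right loop computes only powers of two, so it can round only by leaving the exponent range. Suppose the least allowed exponent is 0. After $j$ iterations, the exponent of $x$ is $(j-10)^2$, so the loop is exact. Started from $2^{99}$, it underflows in the tenth iteration.

Thus an exponent can fall for a while without falling forever, and the depth of the fall can be quadratic in the constants of the loop. Nesting such loops gives falls of doubly exponential depth. Section 5 shows that exact programs of this kind have no deeper falls.

## 3 What is an Exact Program?

### 3.1 Number Formats

Every nonzero dyadic number is uniquely $m\cdot2^e$ with $m$ an odd integer. We call $m$ its *significand* and $e$ its *exponent*. The format $\mathcal A(p,exp,b)$ of [1] consists of 0 and the numbers with
$$|m|<2^p,\qquad e\ge exp,\qquad |m|\,2^e\le b .$$
Each parameter may be infinite, but $p=\infty$ requires $exp>-\infty$. This leaves five *kinds* of format. The names FLX, FLT, and FIX follow Flocq [2].

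| Kind | $p$ | $exp$ | $b$ | Description |
|---|---|---|---|---|
| finite | any | finite | finite | machine formats |
| FLX | finite | $-\infty$ | $\infty$ | no underflow or overflow |
| FLT | finite | finite | $\infty$ | underflow only |
| FLB | finite | $-\infty$ | finite | overflow only |
| FIX | $\infty$ | finite | $\infty$ | unbounded fixed point, such as $\mathbb Z$ |

A finite format can always be written with finite $p$, and we assume that it is.

### 3.2 Programs

A *program* is a finite directed graph with an initial location and $n$ variables, initially 0. Each edge carries one of the following.

- An assignment $z:=f_F(x_1,\dots)$. Here $F$ is a format, the operands are variables or dyadic constants, and $f$ is id, neg, abs, add, sub, mul, fma, div, or sqrt.
- An input $z:=\mathrm{any}(F)$, for a finite format $F$.
- A test $x<0$, $x=0$, or $x>0$, or a skip.

An input from an infinite floating-point format is a finite input followed by a loop of doublings or halvings. Two variables are compared by subtracting them.

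An *exact execution* is a path from the initial location, with a choice of inputs, on which every test passes and the real result of every assignment lies in its format. The program *rounds* if some exact execution can be followed by an assignment whose real result is undefined or outside its format. Otherwise the program is *exact*. Rounding modes play no role in this definition.

In the size of a program, precisions count in unary. All other integers count in binary, and a dyadic number is given as $(m,e)$. We write poly for a polynomial in this size. From now on, $p$ is the largest precision among the program's formats and constants.

### 3.3 The Classification

**Theorem 3.1.** *Fix the kinds of infinite format that programs may use, with finite formats always allowed. The complexity of exactness is as follows.*

| Infinite kinds allowed | No div or sqrt | sqrt but no div | All operations |
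|---|---|---|---|
| none, or FLX only | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| FLT only, or FLB only | EXPSPACE-complete | decidable, EXPSPACE-hard | undecidable |
| two or more of FLX, FLT, FLB | undecidable | undecidable | undecidable |
| any set that includes FIX | undecidable | undecidable | undecidable |

This combines Theorems 4.3, 5.4, 5.5, and 6.1.

## 4 Unbounded Exponents

In this section every format is finite or FLX.

### 4.1 The Wraparound Machine

An addition or fma can be exact only if the exponents of its two nonzero summands differ by at most $2p$. So if it is exact, we can recover that difference from the residues of the exponents modulo $4p+1$. We build a finite machine that does this and records each recovered difference as an equation to be checked later.

Let $K$ be the maximum of $2p$ and the numbers $|exp|$ and $|\lfloor\log_2b\rfloor|$ over the program's finite formats. Let $N=2K+1$. The *lift* of a residue modulo $N$ is its representative in $[-K,K]$.

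A state of the *wraparound machine* consists of a location and, for each variable $x$, either the symbol 0 or a pair $(m_x,r_x)$. Here $m_x$ is odd, $|m_x|<2^p$, and $r_x\in\mathbb Z/N$. There is one further state, *fail*.

Transitions also update a vector $e\in\mathbb Q^n$, initially zero, and may carry *obligations*, which are affine equations in the old value of $e$. Neither $e$ nor the obligations affect which transitions can be taken.

Tests read the sign of $m_x$. An input has one transition for each value. An assignment $z:=f_F(\dots)$ has exactly one transition, computed with *terms* $(m,\varepsilon)$. A term stands for $m\,2^{\varepsilon(e)}$, where $\varepsilon$ is affine. A nonzero variable gives the term $(m_x,e_x)$, and a nonzero constant gives a term with constant $\varepsilon$. We write $\varepsilon(r)$ for evaluation on the residues. Halving is allowed there because $N$ is odd.

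- **id, neg, abs.** Adjust the sign of $m$.
- **mul.** The result is $(m_1m_2,\ \varepsilon_1+\varepsilon_2)$.
- **div.** Fail unless $m_2$ divides $m_1$. The result is $(m_1/m_2,\ \varepsilon_1-\varepsilon_2)$.
- **sqrt.** Fail unless $m$ is a square. The result is $(\sqrt m,\ \varepsilon/2)$.
- **add, sub, fma.** Form the two summands, negating or multiplying as needed. Let $\delta$ be the lift of $\varepsilon_1(r)-\varepsilon_2(r)$. Fail if $|\delta|>2p$, and otherwise impose the obligation $\varepsilon_1(e)-\varepsilon_2(e)=\delta$. If $m_12^\delta+m_2=0$, the result is zero. Otherwise write this number as $m2^c$ with $m$ odd; the result is $(m,\ \varepsilon_2+c)$.

Zero operands follow ordinary arithmetic, and division by zero fails. A zero result gives $z$ the symbol 0 and sets $e_z:=0$.

A nonzero result $(m,\varepsilon)$ fails if $m$ exceeds the precision of $F$. If $F$ is finite, let $\eta$ be the lift of $\varepsilon(r)$. We then fail unless $m2^\eta\in F$, impose the obligation $\varepsilon(e)=\eta$, and replace $\varepsilon$ by $\eta$. Finally, $z$ receives $(m,\varepsilon(r))$, and $e_z:=\varepsilon(e)$.

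A path from the initial state is *good* if it avoids *fail*, meets all its obligations, and keeps $e$ in $\mathbb Z^n$.

**Lemma 4.1.** *Good paths correspond one-to-one to exact executions, with $x=m_x2^{e_x}$ for each nonzero variable. The program is exact if and only if every path from the initial state is good.*

For the left loop of Section 2, $N=9$ and the only obligation is $e_x=e_y$.

### 4.2 Checking Every Path

Checking affine equalities on all paths of a guard-free affine program is the problem solved by Karr [4]. Our machine is exponentially large, however, and square roots add an integrality condition. We handle both by working with modules over the ring of fractions with odd denominator.

**Lemma 4.2.** *If some path from the initial state is not good, then one of length $2^{\mathrm{poly}}$ is not good. Whether all such paths are good can be decided in polynomial space.*

**Theorem 4.3.** *Exactness of programs whose formats are finite or FLX is PSPACE-complete. If such a program rounds, it can do so within $2^{\mathrm{poly}}$ steps.*

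The *relaxation* of a program replaces each FLT or FLB format by the FLX format of the same precision. The relaxation of an exact program is exact and has the same executions. So by Lemma 4.1, *every exact program without FIX formats has the control flow, signs, and significands of a finite machine*.

### 4.3 Programs That Do Round

A specification may contain roundings that are meant to happen. Call these assignments *free*: they round their real result, in one of the modes of [1], and execution continues.

**Proposition 4.4.** *Consider a program with finite and FLX formats in which some FLX assignments, none of them square roots, are free. Let $k$ be given in unary. We can decide in polynomial space whether all of the following hold on every execution:*

1. *every assignment is defined, and only free assignments round;*
2. *whenever a free add, sub, or fma has two nonzero summands, their exponents differ by at most $k$.*

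Theorem 6.1 shows that the second condition cannot be removed.

## 5 Underflow and Overflow

Now suppose that the infinite formats are all FLT or all FLB. We first check that the relaxation is exact. It then remains to decide whether an exponent ever leaves its range.

### 5.1 Sum Systems

A *sum system* is a finite graph with state set $Q$, an initial state, and $n$ integer registers, initially 0. Each transition performs one update
$$v_z:=c,\qquad v_z:=v_x+c,\qquad\text{or}\qquad v_z:=v_x+v_y+c ,$$
where $|c|\le C$ for a bound $C\ge1$. The registers $x,y,z$ need not be distinct, and there are no guards. The system is *safe* if no run makes any register negative.

Without division and square root, the wraparound machine only adds exponents. Measuring each exponent from its bound therefore gives a sum system.

**Lemma 5.1.** *Suppose a program has no div or sqrt, its infinite formats are all FLT or all FLB, and its relaxation is exact. Then it is exact if and only if a certain sum system is safe. This system has $n$ registers, satisfies $|Q|,C\le2^{\mathrm{poly}}$, and has transitions computable in polynomial space.*

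### 5.2 Bounded Drops

Values move between registers, so we follow the flow of data. Fix a run. A *thread* on a time interval selects a register $\pi(t)$ at each time, so that $\pi(t)$ is read in computing the value of $\pi(t+1)$. A register that is not updated reads itself. The *drop* of a thread is its first value minus its last.

Define
$$D_0=C,\qquad S_r=|Q|\,n\,(4D_r+1)^n,\qquad D_{r+1}=3D_r(S_r+1),\qquad T=D_{n+1}.$$
For the systems of Lemma 5.1, $T$ has $2^{\mathrm{poly}}$ bits.

**Lemma 5.2.** *In a safe sum system, every thread has drop less than $T$.*

The idea is that nothing large can flow into a falling thread. If everything that flows into it is very small at many different times, then part of the run can be repeated to make it fall forever. So a deep fall needs a register of intermediate size throughout some shallower fall. Repeating this argument at $n+1$ scales would require $n+1$ registers.

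**Lemma 5.3.** *A sum system is safe if and only if it is safe when every result above $3T$ is replaced by $3T$.*

**Theorem 5.4.** *For programs whose infinite formats are all FLT or all FLB, exactness is decidable in the absence of div. It is in EXPSPACE in the absence of div and sqrt.*

### 5.3 A Matching Lower Bound

A sum system cannot test a register. Nor can it use a negative register to block a wrong guess, since a negative register is the very event we want to detect. We work around this by keeping, for each counter $a$, a register whose value is at least $(a-B)^2$, where $B=2^{2^k}$. Adding that register to a penalty asserts that $a=B$. Updating it requires subtracting $B$, which we do by nesting the right loop of Section 2.

**Theorem 5.5.** *Fix an FLT format that contains $1/2$, or an FLB format that contains 2. Exactness is EXPSPACE-hard for programs in this one format that use only copies, multiplications, sign tests, and the constants $0,\frac12,1,2$. For each $k$, some such program with $O(k)$ edges rounds, but not within $2^{2^k}$ steps.*

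## 6 Undecidable Cases

Section 4 allows exponents to be subtracted but checks no inequalities. Section 5 checks inequalities but relies on monotone updates. A program that can both subtract exponents and check an inequality can encode a Diophantine equation.

**Theorem 6.1.** *The following problems are undecidable.*

1. *Exactness of programs that use any given two of the kinds FLX, FLT, and FLB, even with only copies and multiplications.*
2. *Exactness of programs in one FLT format, or one FLB format, with only copies, multiplications, and divisions.*
3. *Exactness of programs over $\mathbb Z$ with copies, additions, and sign tests.*
4. *Whether only the free assignment rounds, for FLX programs with one free subtraction, executed at most once.*
5. *Whether there is a $p\ge2$ for which a given program is exact when all its formats are $\mathcal A(p,-\infty,\infty)$.*

The last item separates checking from inference. Each proposed precision can be checked, but no terminating analysis finds a sufficient precision whenever there is one.

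## 7 Limitations and Future Work

Our programs have no special values, arrays, or recursion. A comparison of two variables counts as a subtraction, which must itself be exact or meet the alignment condition of Proposition 4.4. By Theorem 6.1(4), some such restriction is necessary. We do not treat fused sums of three or more terms.

Exactness is sufficient for dropping all roundings but not necessary for preserving a program's output, since rounding errors may cancel.

For one-sided formats with square root but no division, we prove decidability and EXPSPACE-hardness, but no matching upper bound. We have not implemented our procedures or mechanized our proofs.

## 8 Related Work

*Exactness analyses.* We take the abstract format, and the goal of removing roundings, from Saiki et al. [1]. Gappa [16] also recognizes exact operations from the quantum and precision of their results. Fluctuat [17] bounds rounding errors in loops by abstract interpretation. These methods give sufficient conditions. We know of no earlier decision procedure for exactness of loops over infinite formats.

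*Rounded loops.* Lefaucheux, Ouaknine, Purser, and Sharifi [3] study deterministic linear loops with unbounded exponents. They prove reachability undecidable by storing counters in exponents. For nonnegative matrices they prove model checking decidable, using the fact that significands and bounded exponent differences take finitely many values. Section 4 uses that fact too, but allows branching, cancellation, and products of variables.

*Affine programs.* The stabilization argument in Lemma 4.2 follows Karr [4], Müller-Olm and Seidl [5], and Granger's analysis of congruences [6]. For linear updates without tests, Bell and Smertnig [18] characterize when all nonzero outputs lie in a finitely generated multiplicative group. Guttenberg et al. [19] decide this in PSPACE. That property is related to having finite precision, but their model has neither products of variables nor sign tests.

*Counter systems.* Czerwiński, Figueira, and Hofman [7] prove that universality of unambiguous vector addition systems is EXPSPACE-complete. We borrow their plan of bounding drops and then saturating counters. Their updates only add constants, whereas ours copy and add registers, so Lemma 5.2 needs a different argument. Its separation of scales is in the style of Rackoff [8]. Our lower bound follows Lipton [9] in using nested loops that square a bound, with convex penalties in place of blocking decrements.

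## 9 Conclusion

With unbounded exponents, a floating-point program that never rounds behaves like a finite machine, and deciding exactness costs no more than reachability for Boolean programs. Bounding the exponents on one side makes the problem EXPSPACE-complete without division and square root, and undecidable with division. For loops in the decidable cases, a proposed assignment of formats can be checked completely, with no widening.

## A Proofs

### A.1 Unbounded Exponents

**Proof of Lemma 4.1.** We first check the claim about summands. Their significands $m_1,m_2$ are odd and below $2^{2p}$ in magnitude. Suppose their exponents differ by $d\ge2p+1$, with the first one larger. Then the sum has significand $m_12^d+m_2$, of magnitude greater than $2^{2p}$. So the assignment is not exact.

We now use induction on length. Suppose a good path and an exact execution correspond. That is, they end at the same location with the same zero variables, and every nonzero variable satisfies $x=m_x2^{e_x}$ and $r_x\equiv e_x\pmod N$. Tests, skips, and inputs extend both in the same way. Consider an assignment.

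Suppose the assignment is exact. We check that the transition is good.

- For a division, the quotient is dyadic and $m_2$ is odd, so $m_2$ divides $m_1$.
- For a square root, the result is dyadic, so $m$ is a square and the exponent is even.
- For a sum of two nonzero summands, $|\varepsilon_1(e)-\varepsilon_2(e)|\le2p\le K$. So this difference equals the lift $\delta$.

In every case the machine's result is the real result, with an integer exponent if it is nonzero. It therefore passes the precision check. If $F$ is finite, the exponent lies between $exp$ and $\lfloor\log_2b\rfloor$, so it equals $\eta$. Hence the extended path is good and corresponds to the extended execution.

Conversely, suppose the extended path is good. Given the obligations, each rule is an identity between real numbers, so the machine's result is the real result. It is either zero, or has an integer exponent and a significand within the precision of $F$. If $F$ is finite, a nonzero result equals $m2^\eta\in F$. So the assignment is exact.

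Finally, a shortest path that is not good consists of a good path followed by an assignment. By the above, such a path exists exactly when the program rounds. ∎

**Proof of Lemma 4.2.** Let $Q$ be the state set and $q_0$ the initial state. Put $d=n+1$. Each transition acts on $(e,1)\in\mathbb Q^d$ by a matrix with entries in $\frac12\mathbb Z$ of magnitude at most $C$. Both $|Q|$ and $C$ are $2^{\mathrm{poly}}$. Obligations are linear equations in $(e,1)$.

Let $R$ be the ring of fractions with odd denominator. The vectors on paths are dyadic, so they are integral exactly when they lie in $R^d$.

*Length.* Let $V_t(q)$ be the $R$-module generated by the vectors reached at $q$ by paths from $q_0$ of length at most $t$. The family $V_{t+1}$ is obtained from $V_t$ by adding its images under the transitions. So once two consecutive families agree, all later ones agree. The same holds for their $\mathbb Q$-spans, which are therefore constant from time $t_0=d|Q|$ on. Put
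$$H=(dC)^{t_0},\qquad L=t_0+|Q|\,d\,\lceil\log_2(dH)\rceil+2 .$$
Then $L\le2^{\mathrm{poly}}$. Suppose all paths from $q_0$ of length at most $L$ are good.

Let $U(q)$ be the intersection of $R^d$ with the span of $V_{t_0}(q)$. For $t_0\le t\le L$ we have $V_{t_0}(q)\subseteq V_t(q)\subseteq U(q)$. Choose a basis of the span among the generators of $V_{t_0}(q)$. These are integer vectors with entries at most $H$ in magnitude. The index in $U(q)$ of the module they generate divides each of their maximal minors, so it is at most $(dH)^d$.

Each strict increase of $V_t(q)$ at least halves its index in $U(q)$. Hence the family has stabilized by time $L-1$, and every vector reachable at $q$ lies in $V_{L-1}(q)$. The generators of this module lie in $R^d$ and satisfy the obligations of all transitions leaving $q$, so all its elements do too. Also $V_{L-1}(\mathit{fail})=0$, so *fail* is unreachable. Thus every path is good.

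*Space.* Any finite list of rational $d\times d$ matrices has a linearly independent sublist that generates the same $R$-module. Indeed, among the bases of the span contained in the list, choose one whose determinant, in fixed coordinates, has the least 2-adic valuation. By Cramer's rule, every member of the list has coordinates in $R$ with respect to this basis.

We compute tables $G_0,\dots,G_J$, where $J=\lceil\log_2L\rceil$. The entry $G_j(q,q')$ lists at most $d^2$ matrices of paths from $q$ to $q'$ of length at most $2^j$. They generate the same $R$-module as the matrices of all such paths. We select $G_0$ from the paths of length at most one. We select $G_{j+1}(q,q')$ from the products of a member of $G_j(q'',q')$ and a member of $G_j(q,q'')$, over all $q''$. Each table has $2^{\mathrm{poly}}$ bits.

To make a selection, enumerate the tuples of at most $d^2$ candidates and take the first that works. The indices of a tuple occupy polynomial space. We test independence with the Gram determinant. We then compute each candidate's coordinates by Cramer's rule, and check that they reproduce the candidate and lie in $R$.

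Integer sums, products, and determinants can be computed in space polylogarithmic in the length of their input [14, 15]. So each table is computable from the previous one in polynomial space. We never store a table, but recompute each bit when it is needed. The recursion has depth $J$, so the total space is polynomial.

Finally, we check that $G_J(q_0,\mathit{fail})$ is empty. For each $q$ and each $M\in G_J(q_0,q)$, we also check that $M(0,\dots,0,1)^{\mathsf T}$ is integral and satisfies the obligations of all transitions leaving $q$. A failed check exhibits a path that is not good. If all checks pass, then by linearity all paths of length at most $L$ are good, and hence all paths are. ∎

**Proof of Theorem 4.3.** The upper bounds follow from Lemmas 4.1 and 4.2. For hardness, use variables holding 0 or 1 in the format $F=\{0,\pm1\}$. With constant assignments and tests, they simulate a linear bounded automaton. On acceptance, the program executes $z:=\mathrm{id}_F(2)$. It rounds exactly when the automaton accepts. ∎

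**Proof of Proposition 4.4.** Enlarge $K$ so that $K\ge k$. For a free assignment, change the transition in three ways.

- A sum fails when $|\delta|>k$, instead of when $|\delta|>2p$.
- A division by a nonzero value forms the term $(m_1/m_2,\varepsilon_1-\varepsilon_2)$ even if $m_1/m_2$ is not an integer.
- A nonzero result $(m,\varepsilon)$ is replaced by $(m',\varepsilon+c)$, where $\mathrm{rnd}_F(m)=m'2^c$ with $m'$ odd.

Rounding to an FLX format commutes with multiplication by powers of two, so the last term represents the rounded result. The exponents of two summands differ by at most $k$ exactly when $|\delta|\le k$ and the obligation holds. The induction of Lemma 4.1 now shows that all paths are good exactly when conditions 1 and 2 always hold. The proof of Lemma 4.2 applies unchanged. ∎

### A.2 Underflow and Overflow: Upper Bounds

**Proof of Lemma 5.1.** Take the wraparound machine of the relaxation. All its paths from the initial state are good. Extend its state to record the original format last assigned to each variable, and define a threshold $\theta_z$ from the state as follows.

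- If $z$ is zero or its format is finite, the state determines $e_z$. Put $\theta_z=e_z$.
- Otherwise, if its format is FLT, put $\theta_z=exp$.
- Otherwise its format is FLB. Put $\theta_z=\lfloor\log_2(b/|m_z|)\rfloor$.

Let $v_z=e_z-\theta_z$ in the FLT case, and $v_z=\theta_z-e_z$ in the FLB case. Initially $v=0$. A result lies outside its original format exactly when its register is negative.

Without div and sqrt, each new exponent is a constant plus a sum of at most two old exponents. After the substitution, each new register value is likewise a constant plus a sum of at most two registers. The constant is determined by the transition and has magnitude at most $2^{\mathrm{poly}}$. Tests and skips become updates $v_z:=v_z$. ∎

**Proof of Lemma 5.2.** Fix a run of a safe system. All values are nonnegative, so one step lowers the value of a thread by at most $C$. Let $J_r$ be the interval $[4D_r,4D_{r+1})$.

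*Claim.* If a time interval contains a thread with drop at least $D_{r+1}$, then it has a subinterval with two properties: it contains a thread with drop at least $D_r$, and at each of its times some register has a value in $J_r$.

The claim implies the lemma. Given a drop of at least $T=D_{n+1}$, apply it for $r=n,n-1,\dots,0$ to obtain nested intervals. At a time in the innermost one, each of the $n+1$ disjoint sets $J_r$ contains the value of a register. But there are only $n$ registers.

We prove the claim in four steps. Write $D=D_{r+1}$.

*Step 1: a shortest fall.* Choose a shortest subinterval $[\alpha,\beta]$ spanned by a thread $\pi$ with drop at least $D$. Let $h(t)$ be the value of $\pi$ at time $t$. Every thread on a proper subinterval has drop less than $D$. Applying this to the prefixes and suffixes of $\pi$ gives
$$h(\beta)\le h(t)\le h(\alpha)\quad(\alpha\le t\le\beta),\qquad h(\alpha)-h(\beta)<D+C .$$

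*Step 2: everything that flows into $\pi$ is below $4D$.* Let $P_t$ be the set of registers at time $t$ from which some thread leads to $\pi(\beta)$ at time $\beta$. Take $j\in P_t\setminus\{\pi(t)\}$ and such a thread from $j$. Let $t'>t$ be the first time at which it meets $\pi$.

At time $t'-1$ this thread is in a register $j'\ne\pi(t'-1)$, and the next step adds these two registers. So the value of $j'$ is $h(t')-h(t'-1)-c<D+2C$. The thread from $j$ to $j'$ lies on a proper subinterval and has drop less than $D$. Hence the value of $j$ at time $t$ is less than $2D+2C\le4D$.

*Step 3: pumping.* Call a time in $[\alpha,\beta]$ *clear* if no register has a value in $J_r$. At a clear time $t$, Step 2 shows that all registers in $P_t\setminus\{\pi(t)\}$ have values below $4D_r$. The *signature* of $t$ consists of the control state, the register $\pi(t)$, the set $P_t$, and these values. There are at most $S_r$ signatures.

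Suppose clear times $t_1<t_2$ have the same signature, with set $P$ and register $z=\pi(t_1)=\pi(t_2)$. We show that $h(t_2)\ge h(t_1)$.

The transitions from $t_1$ to $t_2$ form a cycle. Every thread on $[t_1,t_2]$ that ends in $P_{t_2}=P$ starts in $P_{t_1}=P$. So the cycle acts on the registers of $P$ by a map $u\mapsto Mu+w$, where $M$ has nonnegative integer entries. The thread $\pi$ shows that $M_{zz}\ge1$.

Suppose $a=h(t_1)-h(t_2)>0$. The first traversal of the cycle changes these registers by $-a\mathbf 1_z$, where $\mathbf 1_z$ is the unit vector. The $i$th traversal then changes them by $-aM^{i-1}\mathbf 1_z$, which lowers register $z$ by at least $a$. There are no guards, so we can repeat the cycle until $z$ is negative. This contradicts safety.

*Step 4: counting.* Suppose the claim fails. Call a subinterval of $[\alpha,\beta]$ a *gap* if none of its interior times is clear. Across the interior of a gap, $\pi$ drops by less than $D_r$. Across the whole gap, it therefore drops by less than $D_r+2C\le3D_r$.

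Now walk from $\alpha$ to $\beta$. Advance to the first clear time, jump to the last clear time with the same signature, advance to the next clear time, and so on. When no clear time remains, advance to $\beta$.

Each jump uses a new signature, so the walk has at most $S_r$ jumps and $S_r+1$ gaps. By Step 3, no jump lowers $h$. Hence
$$h(\alpha)-h(\beta)<3D_r(S_r+1)=D,$$
a contradiction. ∎

**Proof of Lemma 5.3.** Along a given path, let $v$ be the true values and $u$ the saturated ones. Updates are monotone, so $u\le v$. Thus if the system is unsafe, so is its saturated version.

Suppose the system is safe. We show by induction that, for each register at each time, one of two things holds:

- $u=v$; or
- $u=3T-\Delta$, where $\Delta$ is the true drop of some thread that ends there.

By Lemma 5.2, the second case gives $u>2T$. So $u\ge0$ in both cases.

Consider an update. If its saturated result is $3T$, the thread of length zero gives the second case. Otherwise at most one operand, counted with multiplicity, has $u\ne v$, since two would give a result above $4T-C\ge3T$. If there is no such operand, the result has $u=v$. If there is one, the update adds the same amount to it in both runs, and we extend its thread by one step. ∎

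**Proof of Theorem 5.4.** First decide whether the relaxation is exact, using Theorem 4.3. If it is not, neither is the program. Suppose it is.

Without div and sqrt, Lemmas 5.1 and 5.3 reduce the problem to reachability among $|Q|(3T+1)^n$ configurations. The recurrence gives
$$\log D_{r+1}\le(n+1)\log D_r+\mathrm{poly},$$
so $\log T\le2^{\mathrm{poly}}$. A configuration thus fits in exponential space, and Savitch's theorem gives the bound.

With sqrt, the construction of Lemma 5.1 also produces updates $v_z:=(v_x+c)/2$. These are monotone. Their values on runs are integers, because all paths are good.

Take a shortest run that makes a register negative. Before its last step, it never returns to a control state with every register at least as large as on an earlier visit. Otherwise we could delete the segment between the two visits and, by monotonicity, obtain a shorter such run. So we explore the tree of runs and stop each branch at the first negative register or the first such return. By Dickson's lemma and König's lemma, this tree is finite. ∎

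### A.3 Underflow and Overflow: Lower Bound

**Proof of Theorem 5.5.** We reduce from the following EXPSPACE-hard problem [10, 11]. We are given $k$ in unary and a deterministic counter machine whose counters start at 0 and never exceed $B=2^{2^k}$. Does it halt?

We first describe a sum system whose control uses Boolean variables. Below, `loop` repeats its body any number of times. The construct `twice` uses a Boolean flag, so its body appears only once.

*Subtraction.* Let $B_i=2^{2^i}$, and define:

```
Sub_0(x):      x -= 1; x -= 1
Sub_{i+1}(x):  y_i := 0
               loop { x += 2*y_i + 1; y_i += 1; twice { Sub_i(x) } }
```

Let $x_0$ be the value of $x$ on entry. We claim that $x\ge x_0-B_i$ throughout every run of `Sub_i(x)`, and that some run ends with equality.

This is clear for $i=0$. In `Sub_{i+1}`, the first $j$ iterations add $j^2$ and call `Sub_i` $2j$ times. So from the addition in iteration $j$ until the end of that iteration,
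$$x\ \ge\ x_0+j^2-2jB_i\ =\ x_0+(j-B_i)^2-B_{i+1}.$$
The additions themselves only increase $x$. Taking $j=B_i$, with equality in every inner call, ends with $x=x_0-B_{i+1}$. This proves the claim. The code of `Sub_k` has $O(k)$ edges.

*Counters.* Each counter $a$, including one auxiliary counter $a'$, has a companion register $w_a$. There is also a penalty register $E$, initially 0. Define:

```
Reset(a):    a := 0; w_a := 1; double w_a exactly 2^(k+1) times
Inc(a):      w_a += 2*a + 1; a += 1; twice { Sub_k(w_a) }
Full(a):     E += w_a
Move(a,a'):  Reset(a'); loop { Inc(a); Inc(a') }; Full(a)
```

`Reset` counts its doublings with $O(k)$ Boolean variables and leaves $w_a=B^2$. We reset every counter at the start.

Between these commands, the invariant $w_a\ge(a-B)^2$ holds. Indeed, during the subtractions of `Inc`, with $a$ denoting the old value,
$$w_a\ \ge\ (a-B)^2+2a+1-2B\ =\ (a+1-B)^2 .$$
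In particular, no register is ever negative. If every call of `Sub_k` subtracts exactly $B$, the invariant holds with equality. So `Full(a)` leaves $E$ unchanged only if $a=B$, and on such runs it does so whenever $a=B$.

*Simulation.* On a run with $E=0$, `Move(a,a')` sets $a'$ to $B$ minus the old value of $a$. This is possible exactly when that old value is at most $B$. We simulate an increment by `Inc(a)`. We simulate "if $a=0$, jump, and otherwise decrement" by a choice between two branches:

```
zero:       Move(a,a'); Full(a'); Reset(a)
decrement:  Move(a,a'); Inc(a'); Move(a',a)
```

The first keeps $E=0$ only if $a$ was 0. The second keeps $E=0$ only if $a$ was at least 1, and it then leaves $B-(B-a+1)=a-1$ in $a$.

So every run that reaches the halting location with $E=0$ simulates the machine correctly. Conversely, the machine's computation can be simulated with $E=0$, since its counters never exceed $B$.

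*Translation.* For an FLT format that contains $1/2$, store each register $v$ as the number $2^v$, initializing these variables to 1. Adding registers becomes multiplication, and adding $\pm1$ becomes multiplication by 2 or $\frac12$. Boolean variables hold 0 or 1. None of these operations rounds, because all registers are nonnegative.

At the halting location, halve the variable $2^E$ exactly $1-exp$ times. This leaves the format if and only if $E=0$.

For an FLB format that contains 2, store $2^{-v}$ instead, and finish with $\lfloor\log_2b\rfloor+1$ doublings. In both cases the program has polynomial size and rounds exactly when the machine halts. Hardness follows because EXPSPACE is closed under complement.

For the last statement, take a machine that performs one zero test and halts. The program has $O(k)$ edges, and reaching the end with $E=0$ requires $B$ iterations of the loop in `Move`. ∎

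### A.4 Undecidable Cases

**Proof of Theorem 6.1.** It is undecidable whether an integer polynomial $g(a_1,\dots,a_k)$ has a zero in $\mathbb N^k$ [12]. Write $g^2=G^+-G^-$, where $G^+$ and $G^-$ have nonnegative integer coefficients.

Keep one register for each monomial of degree at most $\deg g^2$, holding its value at $a$. Start with $a=0$. When $a_i$ is incremented, the binomial theorem expresses each new value as a sum of old ones. So a loop that increments arbitrary coordinates can reach any $a\in\mathbb N^k$, and then compute $G^\pm(a)$, using only copies and sums of nonnegative integers. Let
$$F_T=\mathcal A(2,0,\infty),\qquad F_B=\mathcal A(2,-\infty,1),\qquad F_X=\mathcal A(2,-\infty,\infty).$$
A *positive copy* of the registers stores each value $v$ as $2^v$, in $F_T$ or $F_X$. A *negative copy* stores it as $2^{-v}$, in $F_B$ or $F_X$. Both can be maintained in the same loop by copies and multiplications, and neither ever rounds.

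(1) Any two of the three formats support one copy of each sign. If $F_T$ is available, compute
$$z=2^{G^+(a)}\cdot2^{-G^-(a)}=2^{g(a)^2}$$
and then $z\cdot\frac12$, both in $F_T$. Otherwise compute $z=2^{-g(a)^2}$ and then $z\cdot2$, both in $F_B$. In either case, only the last operation can round, and it does so exactly when $g(a)=0$.

(2) Keep one copy, positive in $F_T$ or negative in $F_B$. Obtain the same $z$ by a division, and finish as in (1).

(3) Simulate a counter machine directly, and execute $\mathrm{id}_{\mathbb Z}(\frac12)$ when it halts. The program rounds exactly when the machine halts, which is undecidable [13].

(4) Keep both copies in $F_X$ and compute $z=2^{g(a)^2}$. The free subtraction computes $\mathrm{rnd}(z-1)$. Since $F_X$ has no underflow, this is zero exactly when $g(a)=0$. Test it for zero, and then execute $\mathrm{id}_{F_X}(5)$, which rounds.

(5) Simulate a deterministic counter machine directly, with one more variable that counts its steps. If the machine halts, only finitely many integers occur, so some precision suffices. Otherwise, for every $p$, the step count would reach $2^p+1$, so the program rounds. ∎
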